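# Subgraph Coupling Sets the Label Complexity of Efficiently Learning Sampling-Based Energies with Trainable Edges, Assuming Noisy XOR Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolded graph neural networks predict by minimizing a graph-regularized energy. MuseGNN scales them by giving each node one copy per sampled subgraph and tying the copies to a shared embedding with strength $\gamma$. We show that $\gamma$ controls how many labels a polynomial-time learner needs once propagation is trainable.

In our setting, embeddings are scalar, base predictions and edge weights are affine in $p$ bounded parameters, and weighted degrees are at most $\lambda$. Labels are noisy observations of the shared embedding at random nodes. For fixed $\lambda$ and target mean squared error $\varepsilon$, $O(p)$ labels suffice given unlimited time. For the quadratic energy we give a polynomial-time learner that uses $O(p^h)$ labels on every graph and every subgraph family, where

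$$h=\left\lceil\frac{\ln(16/\varepsilon)}{4\,\operatorname{arccosh}\big(1+(1+\gamma)/\lambda\big)}\right\rceil .$$

Under the noisy XOR conjecture, this exponent is optimal as $\varepsilon\to0$, including its leading constant. For the ReLU energy, under the same conjecture, the optimal exponent is $\varepsilon^{-\Theta(1)}$ at every fixed $\lambda$ and $\gamma$. For both energies it is $1$, unconditionally, when $\gamma\ge9\lambda/\varepsilon$.

## 1 Introduction

The layers of an unfolded graph neural network (UGNN) are descent steps on an energy, so its output can be understood through the minimizer of that energy (Yang et al., 2021). To reach very large graphs, Jiang et al. (2025) build a fixed family of sampled subgraphs into the energy. Their model, MuseGNN, has a coupling parameter $\gamma$. At $\gamma=0$ the subgraphs are independent, and as $\gamma\to\infty$ all copies of a node must agree.

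Jiang et al. prove global convergence of training for a linear model with fixed edge weights and $\gamma=0$. For $\gamma>0$ their guarantee concerns the forward minimization only. They also suggest extending the analysis to energies with trainable relation weights, such as HALO (Ahn et al., 2022). This leaves a basic question: when can a sampling-based energy with trainable propagation be learned efficiently, and what part does $\gamma$ play?

We answer it for scalar embeddings, $p$ parameters that enter affinely, and random labels whose means follow the model. The *label exponent* is the infimum of those $a$ for which a polynomial-time learner reaches error $\varepsilon$ with $O(p^a)$ labels. Write $\omega=\operatorname{arccosh}(1+(1+\gamma)/\lambda)$, where $\lambda$ bounds the weighted degrees. There are three contributions.

1. Section 4 gives a learner with a global guarantee for every $\gamma$ and every offline sampler, for both quadratic and ReLU energies. It outputs node predictions rather than parameters.
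2. Theorem 5.1 shows, under the noisy XOR conjecture, that the label exponent of the quadratic energy is $(1+o(1))\ln(1/\varepsilon)/(4\omega)$ as $\varepsilon\to0$.
3. Theorem 5.2 shows, under the same conjecture, that ReLU activations make the exponent polynomial in $1/\varepsilon$. Sufficiently strong coupling returns it to $1$.

**Table 1.** Label exponents in the model of Section 3. Entries marked † describe $\varepsilon\to0$ at fixed $\lambda,\gamma$, and their lower bounds assume Conjecture 2.1.

| Setting | Quadratic | ReLU |
|---|---|---|
| Unlimited time | $1$ | $1$ |
| Polynomial time, fixed edges | $1$ | $1$ |
| Polynomial time, trainable edges, $\gamma\ge9\lambda/\varepsilon$ | $1$ | $1$ |
| Polynomial time, trainable edges, general $\gamma$ | $\sim\ln(1/\varepsilon)/(4\omega)$ † | $\varepsilon^{-\Theta(1)}$ † |

## 2 Background and Motivation

### 2.1 Energies over Sampled Subgraphs

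**Notation.** Fix subgraphs $\mathcal G_1,\dots,\mathcal G_m$ that cover the nodes $1,\dots,n$ of a graph. A *copy* is a pair $(s,v)$ with $v\in\mathcal G_s$. Let $\pi(v)$ be the fraction of copies that belong to $v$.

For vectors indexed by copies, $\langle Y,Y'\rangle$ is the average of $Y_{s,v}Y'_{s,v}$, and $\|\cdot\|$ is the associated norm. We identify a node vector $M$ with the vector that equals $M_v$ on every copy of $v$, so that $\|M\|^2=\sum_v\pi(v)M_v^2$. Averaging over the copies of each node is the orthogonal projection $\Pi$ onto node vectors.

**The energy.** Let $f$ be the node vector of base predictions, and let $L$ be the block-diagonal matrix of weighted subgraph Laplacians. Up to normalization, the MuseGNN energy is

$$\ell(Y,M)=E(Y)+\frac\gamma2\|Y-M\|^2,\qquad E(Y)=\frac12\|Y-f\|^2+\frac12\langle Y,LY\rangle. \tag{1}$$

In the *quadratic* energy, $Y$ is unconstrained. In the *ReLU* energy we require $Y\ge0$, so proximal gradient layers have ReLU activations.

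### 2.2 Why Should Coupling Affect Learning?

A label belongs to a node, while the energy computes with copies. Differences between copies therefore act as hidden units that no label observes directly. In the quadratic energy, such a difference can travel along a path while shrinking by only $e^{-\omega}$ per edge. It stays above the accuracy $\sqrt\varepsilon$ for about $\ln(1/\varepsilon)/(2\omega)$ edges. Theorem 5.1 says, conditionally, that every two edges of this hidden depth cost an efficient learner a factor of $p$ in labels.

### 2.3 Existing Guarantees and Barriers

Monotonicity makes generalized linear models learnable despite a nonconvex loss (Kakade et al., 2011; Juditsky & Nemirovski, 2019). Xu et al. (2022) apply this idea to neural networks, including GNNs, with guarantees for the last layer. Positivity arguments for updating states and parameters together are classical in system identification (Ljung, 1977).

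For equilibrium networks, there are global convergence results under overparameterization (Ling et al., 2023) and descent-based analyses of Jacobian-free training (Fung et al., 2022; Gelphman et al., 2026). Aswani et al. (2018) prove that fitting a convex program to noisy solutions is NP-hard in general. None of these results quantifies the effect of subgraph coupling.

Trade-offs between samples and computation are known for sparse halfspaces (Daniely et al., 2013) and tensor completion (Barak & Moitra, 2016). As in those works, our barrier comes from random constraint satisfaction.

**Conjecture 2.1 (noisy XOR).** Fix $k\ge3$ and $a<k/2$. Consider $\lceil p^a\rceil$ independent samples $(j,b)$, where $j$ is a uniform $k$-tuple of distinct indices in $[p]$. No randomized polynomial-time algorithm distinguishes the following cases with advantage $1/3$ for all large $p$.

- Each $b$ is a uniform sign.
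- For one uniform secret $\theta\in\{\pm1\}^p$, each $b$ equals $\theta_{j_1}\cdots\theta_{j_k}$, flipped with probability $1/4$.

Assumptions of this kind go back to Feige (2002) and Alekhnovich (2003). The threshold $k/2$ is supported by lower bounds for statistical algorithms (Feldman et al., 2015) and for sum-of-squares refutation (Kothari et al., 2017).

## 3 Sampling-Based Energies with Trainable Propagation

### 3.1 Problem Formulation

Throughout, $\lambda\ge1$ and $\gamma\ge0$ are rational and $0<\varepsilon\le1/5$. We write

$$\bar\gamma=1+\gamma,\qquad \omega=\operatorname{arccosh}(1+\bar\gamma/\lambda).$$

An *instance* consists of the subgraphs, together with known affine functions $f_v(\theta)$ and $w_e(\theta)$ that give the base predictions and edge weights. For every $\theta\in[-1,1]^p$ we require $|f_v|\le1$, $w_e\ge0$, and weighted degree at most $\lambda$ in every subgraph. One example is a graph with one trainable coefficient per edge type. Our $\lambda$ corresponds to the regularization weight of Jiang et al. multiplied by the maximum subgraph degree.

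Let $Y_\theta(M)$ minimize (1) over $Y$. One round of alternating minimization is the map

$$\Phi_\theta(M)=\Pi Y_\theta(M).$$

The model's prediction is its unique fixed point $M_\theta$. This is the minimizing shared embedding when $\gamma>0$, and the mean of the copies when $\gamma=0$. It lies in $\mathcal D=[-1,1]^n$ for the quadratic energy and in $\mathcal D=[0,1]^n$ for the ReLU energy (Lemma A.1).

The learner sees the whole instance and independent labels $(v,T)$ satisfying

$$v\sim\pi,\qquad |T|\le1,\qquad \mathbb E[T\mid v]=(M_{\theta^*})_v$$

for an unknown $\theta^*\in[-1,1]^p$. It returns a node vector $\widehat M$. The error $\|\widehat M-M_{\theta^*}\|^2$ equals its excess squared test loss.

**Definition 3.1.** The *label exponent* is the infimum of those $a$ for which some algorithm attains expected error at most $\varepsilon$ on all such problems, using $O(p^a)$ labels and time polynomial in $p$ and the instance size. The constant and the polynomial may depend on $\lambda,\gamma,\varepsilon$. We write $a_{\rm quad}$ and $a_{\rm relu}$ for the two energies.

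### 3.2 Limiting Cases

Two baselines locate the difficulty. Both follow from standard arguments. All proofs are in Appendix A.

**Proposition 3.2.** *For both energies and every $\gamma$, the label exponent is at least $1$. It equals $1$ if either (a) the time limit is removed, or (b) the edge weights do not depend on $\theta$.*

An exponent above $1$ is therefore a computational cost of training the propagation.

## 4 From Polynomial Surrogates to a Learning Algorithm

We look for an update direction that leads toward $M_\theta$ and has low degree in $\theta$. For a polynomial $g$, let $|g|_1$ be the sum of the absolute values of its coefficients.

**Definition 4.1.** A family of node vectors $G_\theta(M)$ is an *$(h,K,c)$-surrogate* if the following hold for all $M\in\mathcal D$ and $\theta\in[-1,1]^p$.

- **(S1)** $\langle G_\theta(M),M-M_\theta\rangle\ge c\big(\|M-M_\theta\|^2-\varepsilon/2\big)$.
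- **(S2)** Each $G_\theta(M)_v$ is a polynomial in $\theta$ of degree at most $2h$, with $|\cdot|_1\le K$ and coefficients computable in polynomial time.

The surrogate describes one update, not the full solution. Its degree can thus be small even when $M_\theta$ depends on very distant nodes.

Let $z(\theta)$ list the $P\le(p+1)^h$ monomials of degree at most $h$. Splitting each monomial in two gives symmetric matrices $C_v(M)$, of entrywise $\ell_1$ norm at most $K$, such that $G_\theta(M)_v=z(\theta)^\top C_v(M)z(\theta)$. We relax $z(\theta)z(\theta)^\top$ to the set

$$\mathcal Z=\{Z\succeq0:\ Z_{ii}\le1\text{ for all }i\},$$

and put $G_Z(M)_v=\operatorname{tr}(C_v(M)Z)$.

> **Algorithm 1.** Set $M^{(1)}=0$. For $t=1,\dots,N$:
>
> 1. Let $Z_t$ maximize $\sum_{i<t}\operatorname{tr}(\Gamma_iZ)+4K\sqrt{N/P}\,\ln\det(I+Z)$ over $\mathcal Z$.
> 2. Draw a label $(v,T)$ and set $\Gamma_t=(M^{(t)}_v-T)\,C_v(M^{(t)})$.
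> 3. Let $M^{(t+1)}$ be $M^{(t)}-G_{Z_t}(M^{(t)})/(K\sqrt N)$, clipped to $\mathcal D$.
>
> Return $\widehat M=\frac1N\sum_{t=1}^NM^{(t)}$.

Step 1 selects a relaxed model whose update direction agrees with the observed errors. Step 3 applies that update to the shared embedding. The log-determinant regularizer and the halving of the degree come from online local learning (Christiano, 2014), which builds on Hazan et al. (2012).

**Proposition 4.2.** *Given an $(h,K,c)$-surrogate, Algorithm 1 has expected error at most $\varepsilon/2+(9K/c)\sqrt{P/N}$. If every instance has a surrogate with $h,K,c$ depending only on $\lambda,\gamma,\varepsilon$, the label exponent is at most $h$.*

## 5 Label Complexity Analysis

**Quadratic energy with arbitrary $\gamma$.** The main result gives upper and lower bounds with the same leading term.

**Theorem 5.1.** *In the model of Section 3.1:*

*(a) Unconditionally,*

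$$a_{\rm quad}\le\left\lceil\frac{\ln(16/\varepsilon)}{4\omega}\right\rceil .$$

*(b) Under Conjecture 2.1,*

$$\min\{a_{\rm quad},a_{\rm relu}\}\ge\frac{\ln(1/\varepsilon)-6\ln\ln(1/\varepsilon)-13}{4\omega}-1 .$$

*This holds even for binary labels, induced subgraphs, and at most two copies per node.*

*In particular, the conjecture implies that for every fixed $\lambda$ and $\gamma$,*

$$\lim_{\varepsilon\to0}\frac{a_{\rm quad}}{\ln(1/\varepsilon)}=\frac1{4\,\operatorname{arccosh}\big(1+(1+\gamma)/\lambda\big)} .$$

The constant $\omega$ enters the two halves in different ways. In (a), it is the rate of Chebyshev approximation to the subgraph resolvent. In (b), it is the decay rate of a signal carried by the difference between two copies. Trainable edges flip that signal, and averaging over copies conceals everything except the parity of the flips.

Since $e^\omega\ge2\bar\gamma/\lambda$, part (a) gives exponent $1$ as soon as $1+\gamma\ge\lambda\varepsilon^{-1/4}$.

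**ReLU energy with arbitrary $\gamma$.** A ReLU acting on a single copy is a hidden nonlinear unit. This changes the dependence on accuracy from logarithmic to polynomial.

**Theorem 5.2.** *In the model of Section 3.1:*

*(a) If $\gamma\ge9\lambda/\varepsilon$, then $a_{\rm relu}=1$.*

*(b) For every $\lambda,\gamma$ there is a constant $C=C(\lambda,\gamma)$ such that $a_{\rm relu}\le\varepsilon^{-C}$.*

*(c) Under Conjecture 2.1, even for binary labels and induced subgraphs,*

$$a_{\rm relu}\ge\frac1{310\,\big((1+\gamma)^4\varepsilon\big)^{1/3}}-1 .$$

**The scale of the transition.** Fix $\varepsilon$ below a sufficiently small absolute constant. Since $\omega\le\sqrt{2\bar\gamma/\lambda}$, Conjecture 2.1 forces both exponents to be $\Omega(\sqrt{\lambda/(1+\gamma)})$. Both equal $1$ once $\gamma/\lambda$ exceeds a constant depending on $\varepsilon$. The transition therefore occurs at $\gamma$ of order $\lambda$.

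## 6 Conclusion

Independent subgraphs give the simplest forward pass. In the model studied here, and assuming noisy XOR is hard, they can also make trainable propagation very costly to learn. The coupling term limits the computation that can take place in unobserved copies. For quadratic energies, the resulting label exponent is asymptotically half the depth of that computation.

## A Proofs

We use two standard regret bounds for $N$ linear losses whose gradients have dual norm at most $B$ (Shalev-Shwartz, 2012, Section 2).

- Projected gradient descent from $0$, with step $D/(B\sqrt N)$, has regret at most $DB\sqrt N$ against feasible comparators of Euclidean norm at most $D$.
- Follow-the-regularized-leader, with a $\sigma$-strongly convex regularizer whose values span an interval of length $D$, has regret at most $D+NB^2/\sigma$.

Convex subproblems are written as if solved exactly. Solving them to inverse-polynomial accuracy takes polynomial time and adds an inverse-polynomial term to each error bound.

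### A.1 Basic Properties and Limiting Cases

Write $w_e(\theta)=a_e+\sum_jb_{ej}\theta_j$. The conditions on an instance imply

$$\sum_j|b_{ej}|\le a_e,\qquad \sum_{e\ni v}a_e\le\lambda\ \text{ in each subgraph},\qquad |f_v|_1\le1. \tag{2}$$

Hence the $|\cdot|_1$ norms of the entries in any row of $L_\theta$ sum to at most $4\lambda$. Also $0\preceq L_\theta\preceq2\lambda I$.

**Lemma A.1.** *The map $\Phi_\theta$ is a $\gamma/\bar\gamma$-contraction, and $\|M_\theta\|_\infty\le\|f_\theta\|_\infty$. The vector $Y_\theta:=Y_\theta(M_\theta)$ is the unique minimizer of $E_\theta(Y)+\frac\gamma2\|Y-\Pi Y\|^2$ over feasible $Y$. Moreover,*

$$\|Y_\theta-Y_{\theta'}\|^2\le\langle\nabla E_{\theta'}(Y_\theta)-\nabla E_\theta(Y_\theta),\,Y_\theta-Y_{\theta'}\rangle. \tag{3}$$

*Proof.* Put $\varphi=f+\gamma M$. Then $Y_\theta(M)$ minimizes

$$\frac{\bar\gamma}2\|Y-\varphi/\bar\gamma\|^2+\frac12\langle Y,LY\rangle \tag{4}$$

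over a closed convex set. It is a proximal map of $\varphi/\bar\gamma$, hence nonexpansive in that argument. This gives the contraction.

Clipping $Y$ at $\pm\|\varphi\|_\infty/\bar\gamma$ preserves feasibility and increases neither term of (4). Thus $\|Y_\theta(M)\|_\infty\le\|\varphi\|_\infty/\bar\gamma$, and $\Phi_\theta$ preserves the cube of radius $\|f\|_\infty$.

With $M=\Pi Y$, the optimality condition for (4) is that of the stated objective, which is $1$-strongly convex. Adding the variational inequalities for $\theta$ and $\theta'$ gives (3). ∎

**Proof of Proposition 3.2.** Take $p$ isolated nodes with $f_j=(1+\theta_j)/2$, and let $\theta^*$ consist of uniform signs. With $o(p)$ labels the expected error is at least $1/4-o(1)$, which exceeds $\varepsilon$. This proves the lower bound, which also applies in cases (a) and (b).

For (a), (2) and (3) give $\|M_\theta-M_{\theta'}\|\le(1+4\lambda)\|\theta-\theta'\|_\infty$. So a grid with $(O(\lambda/\varepsilon))^p$ points contains a parameter of error at most $\varepsilon/2$. Minimize the empirical squared loss over this grid. By Hoeffding's inequality and a union bound, $O(p\ln(\lambda/\varepsilon)/\varepsilon^2)$ labels suffice.

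For (b), we follow Kakade et al. (2011). When $L$ is fixed, (3) yields

$$\|M_\theta-M_{\theta^*}\|^2\le\langle f_\theta-f_{\theta^*},M_\theta-M_{\theta^*}\rangle=\mathbb E[g^\top(\theta-\theta^*)],$$

where $g=((M_\theta)_v-T)\nabla f_v$ has Euclidean norm at most $2$. Run projected gradient descent on $\theta$ with these vectors and average the predictions. The expected error is at most $2\sqrt{p/N}$. ∎

### A.2 Analysis of Algorithm 1

**Proof of Proposition 4.2.** Write $M^*=M_{\theta^*}$ and $Z^*=z(\theta^*)z(\theta^*)^\top\in\mathcal Z$. Matrices in $\mathcal Z$ have entries in $[-1,1]$, so $\|G_Z(M)\|\le K$. Step 3 is projected gradient descent, and $\|M^*\|\le1$. Hence

$$\sum_t\langle G_{Z_t}(M^{(t)}),M^{(t)}-M^*\rangle\le K\sqrt N. \tag{5}$$

On $\mathcal Z$ we have $0\le\ln\det(I+Z)\le\operatorname{tr}Z\le P$. With $S=I+Z$, the second derivative of $-\ln\det S$ in a symmetric direction $U$ is $\|S^{-1/2}US^{-1/2}\|_F^2$. Furthermore,

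$$|U_{ij}|\le\sqrt{S_{ii}S_{jj}}\,\|S^{-1/2}US^{-1/2}\|_F\le2\|S^{-1/2}US^{-1/2}\|_F .$$

So $-\ln\det(I+Z)$ is $1/4$-strongly convex in the entrywise maximum norm. Each $\Gamma_t$ has entrywise $\ell_1$ norm at most $2K$. The regret bound for Step 1 is therefore

$$\sum_t\operatorname{tr}\big(\Gamma_t(Z^*-Z_t)\big)\le8K\sqrt{PN}. \tag{6}$$

Both $M^{(t)}$ and $Z_t$ are determined by earlier labels. Conditionally on those labels, $\operatorname{tr}(\Gamma_tZ)$ has mean $\langle G_Z(M^{(t)}),M^{(t)}-M^*\rangle$ for $Z=Z_t$ and for $Z=Z^*$. Taking expectations and adding (5) and (6) gives

$$\mathbb E\sum_t\langle G_{\theta^*}(M^{(t)}),M^{(t)}-M^*\rangle\le9K\sqrt{PN}.$$

Now apply (S1) and Jensen's inequality. For constant $h,K,c$, some $N=O(p^h)$ gives error below $\varepsilon$, and every step takes polynomial time. ∎

### A.3 Construction of Surrogates

**Proof of Theorem 5.1(a).** Let $h=\lceil\ln(16/\varepsilon)/(4\omega)\rceil$, and let $\mathsf T_{2h}$ be the Chebyshev polynomial of degree $2h$. Define

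$$r(x)=\frac{\mathsf T_{2h}(1-x/\lambda)}{\mathsf T_{2h}(1+\bar\gamma/\lambda)},\qquad q(x)=\frac{1-r(x)}{1+x/\bar\gamma}.$$

Since $r(-\bar\gamma)=1$, $q$ is a polynomial of degree $2h-1$. On $[0,2\lambda]$,

$$|r|\le\delta:=1/\cosh(2h\omega)\le\sqrt\varepsilon/2\le1/4 .$$

Put $A=I+L_\theta$ and

$$G_\theta(M)=\Pi\,q(L_\theta)(AM-f_\theta).$$

This has degree at most $2h$ in $\theta$. By (2), it satisfies (S2) with $K=(2+4\lambda)\sum_i|q_i|(4\lambda)^i$, where the $q_i$ are the coefficients of $q$.

For (S1), set $y=A^{-1}f$ and $H=\bar\gamma A(A+\gamma I)^{-1}$. Then $I\preceq H\preceq A$. Write $\|x\|_H^2=\langle x,Hx\rangle$. Since $Y_\theta(M)=(A+\gamma I)^{-1}(f+\gamma M)$, we have

$$\bar\gamma\,(M-Y_\theta(M))=H(M-y).$$

The fixed-point equation thus reads $\Pi H(M_\theta-y)=0$. In other words, $M_\theta$ is the $H$-orthogonal projection of $y$ onto node vectors. It follows that

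$$\|M_\theta-y\|_H^2\le\|y\|_H^2\le\langle f,A^{-1}f\rangle\le1 .$$

Now $G_\theta(M)=\Pi(I-r(L))H(M-y)$, and $r(L)$ commutes with $H$. With $\Delta=M-M_\theta$,

$$\langle G_\theta(M),\Delta\rangle\ge\|\Delta\|_H^2-\delta(\|\Delta\|_H+1)\|\Delta\|_H\ge\tfrac12\|\Delta\|_H^2-\delta^2\ge\tfrac12\big(\|\Delta\|^2-\varepsilon/2\big).$$

The middle step uses $\delta\le1/4$ and $\delta t\le t^2/4+\delta^2$. Proposition 4.2 completes the proof. ∎

**Proof of Theorem 5.2(a).** Take $G_\theta(M)=\Pi\nabla E_\theta(M)$. It has degree one and satisfies (S2) with $K=2+4\lambda$.

Put $\kappa=1+2\lambda$, $t=\|Y_\theta-M_\theta\|$ and $V=E_\theta(Y_\theta)+\gamma t^2/2$. By Lemma A.1, $V\le E_\theta(M)$ for every node vector $M\ge0$. Taking $M=0$ gives $V\le1/2$. As $E_\theta$ is nonnegative and $\kappa$-smooth, $\|\nabla E_\theta(Y_\theta)\|^2\le2\kappa E_\theta(Y_\theta)\le\kappa$. Smoothness and $\gamma\ge3\kappa/\varepsilon$ then give

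$$E_\theta(M_\theta)-V\le\sqrt\kappa\,t-\frac{\gamma-\kappa}2t^2\le\frac\kappa{2(\gamma-\kappa)}\le\frac\varepsilon4 .$$

By strong convexity, for $M\in\mathcal D$,

$$\langle G_\theta(M),M-M_\theta\rangle\ge E_\theta(M)-E_\theta(M_\theta)+\tfrac12\|M-M_\theta\|^2\ge\tfrac12\big(\|M-M_\theta\|^2-\varepsilon/2\big).$$

Apply Proposition 4.2 with $h=1$, together with Proposition 3.2. ∎

**Proof of Theorem 5.2(b).** A *coin* for $\theta_j$ is an independent random sign with mean $\theta_j$. We estimate $Y=Y_\theta(M)$ from a bounded number of coins and use the expectation of the estimator as our polynomial.

*Sampling operations.* Put $\beta=2\lambda/(\bar\gamma+2\lambda)$, $g=(f+\gamma M)/(\bar\gamma+2\lambda)$ and $\mathsf P=I-L/(2\lambda)$. The optimality conditions for (4), with $0\le Y\le1$, give

$$Y=\operatorname{clip}_{[0,1]}(g+\beta\mathsf PY).$$

A transition of the stochastic matrix $\mathsf P$ needs at most one coin. Choose among the following disjoint events, indexed by the incident edges $e$ and the parameters $j$.

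- With probability $(a_e-\sum_j|b_{ej}|)/(2\lambda)$, cross $e$.
- With probability $|b_{ej}|/\lambda$, toss a coin for $\theta_j$, and cross $e$ if it shows the sign of $b_{ej}$.

In all other cases, stay in place. By (2) these probabilities sum to at most one, and $e$ is crossed with probability $w_e(\theta)/(2\lambda)$.

One coin also gives an unbiased estimate of $g_x$ in $[-1,1]$ for any copy $x$. To obtain it, sample one linear term of $f$ with probability proportional to its absolute coefficient, reweight it, and replace its parameter by a coin.

*The estimator.* We use the multilevel fixed-point recursion of Beck et al. (2023) and include its analysis. Fix an integer $R$ and set $U_0=0$. Define $U_i(x)$ by clipping to $[0,1]$ the quantity

$$\overline g_x+\beta\sum_{l=1}^{i-1}\overline{\big(U_l(X)-U_{l-1}(X)\big)} .$$

The first bar averages $R^i$ estimates of $g_x$. The $l$-th bar averages $R^{i-l}$ independent trials, each with $X\sim\mathsf P(x,\cdot)$ and fresh recursive calls.

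Let $e_i=\max_x(\mathbb E|U_i(x)-Y_x|^2)^{1/2}$, so $e_0\le1$. The expectations telescope, so the bias before clipping is at most $\beta e_{i-1}$. Adding the standard deviations gives

$$e_i\le\beta e_{i-1}+R^{-i/2}+\sum_{l=1}^{i-1}R^{-(i-l)/2}(e_l+e_{l-1}).$$

Set $\rho=(1+\beta)/2$ and $\xi=R^{-1/2}/\rho$. Choose $R$ so large that $\xi<1$ and $\beta/\rho+3\xi/(1-\xi)\le1$. Induction then gives $e_i\le\rho^i$.

The number $Q_i$ of sampling operations satisfies $Q_0=0$ and

$$Q_i\le R^i+\sum_{l=1}^{i-1}R^{i-l}(1+Q_l+Q_{l-1}).$$

Induction gives $Q_i\le(4R)^i$. Take the least $i$ with $\rho^i\le\delta:=\sqrt{\varepsilon/2}/\bar\gamma$. Then $Q:=Q_i\le\varepsilon^{-C(\lambda,\gamma)}$.

*The surrogate.* The mean $\widetilde Y_x=\mathbb E\,U_i(x)$ is a sum over executions. Each term is an output in $[0,1]$, times a nonnegative weight independent of $\theta$, times at most $Q$ factors $(1\pm\theta_j)/2$. The $|\cdot|_1$ norm of each factor is twice its value at $\theta=0$. Hence $\widetilde Y_x$ has degree at most $Q$ and $|\widetilde Y_x|_1\le2^Q$. For constant $Q$ the executions can be enumerated in polynomial time. So $G_\theta(M)=M-\Pi\widetilde Y$ satisfies (S2).

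Finally, $\|\widetilde Y-Y\|\le\delta$. With $\Delta=M-M_\theta$, the contraction in Lemma A.1 gives

$$\langle G_\theta(M),\Delta\rangle\ge\frac{\|\Delta\|^2}{\bar\gamma}-\delta\|\Delta\|\ge\frac1{2\bar\gamma}\big(\|\Delta\|^2-\varepsilon/2\big).$$

Apply Proposition 4.2 with $h=\lceil Q/2\rceil$. ∎

### A.4 From Concealed Parities to Lower Bounds

A *$k$-gadget* is an instance with $k$ parameters and two vectors $\mu_+,\mu_-$ with entries in $[0,1/2]$, such that

$$M_\theta=\mu_\chi\qquad\text{for all }\theta\in\{\pm1\}^k,\quad\text{where }\chi=\theta_1\cdots\theta_k .$$

Its *gap* is $\|\mu_+-\mu_-\|$. The identity must hold at every node, because any node may be labelled.

**Lemma A.2.** *Under Conjecture 2.1, a $k$-gadget with $k\ge3$ and gap at least $20\sqrt\varepsilon$ forces the label exponent to be at least $k/2$.*

*Proof.* Form a disjoint union of gadgets, one for each $k$-tuple of distinct indices in $[p]$, each using the parameters in its tuple. This instance has size polynomial in $p$. Suppose that a polynomial-time learner uses $O(p^a)$ labels with $a<k/2$.

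Given an XOR sample $(j,b)$, draw $v$ from the node distribution of gadget $j$. Draw $T\in\{\pm1\}$ with mean

$$\tfrac12(\mu_++\mu_-)_v+b\,(\mu_+-\mu_-)_v\in[-1,1].$$

In the planted case $\mathbb E[b\mid j]=\chi/2$, so this is a valid label for the secret $\theta$. Run the learner, stopping it at its time bound. In each gadget, guess the parity whose vector $\mu_\pm$ is closer to $\widehat M$.

A wrong guess implies squared error at least $100\varepsilon$ within that gadget. The expected fraction of wrong guesses is thus at most $0.01$. With probability at least $0.9$ the fraction is at most $0.1$, and then the guesses predict a fresh XOR sample with probability at least $0.7$.

In the null case that probability is $1/2$. A constant number of fresh samples distinguishes the two cases with advantage above $1/3$, contradicting the conjecture. ∎

The two gadgets below use twisted edge pairs and even sign patterns, as in Cai et al. (1992). Here the symmetries also permute the sampled subgraphs, which is what conceals the individual parameters.

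### A.5 The Quadratic Lower Bound

**Lemma A.3.** *Let $k\ge3$, $J=k+1$ and $x=\omega J\ge1$. For both energies there is a $k$-gadget with two induced subgraphs and gap at least $e^{-x}/(84x^3)$.*

*Proof.* We first work with the quadratic energy, and adjust $f$ at the end.

*Construction.* Take *rail* nodes $(t,\sigma)$ for $t\in[J]$ and $\sigma=\pm1$, with $f=0$. Join $(t,\sigma)$ to $(t+1,\sigma')$ with weight $\frac\lambda4(1+\sigma\sigma'\theta_t)$.

On the left, add a hub, $\nu=\lfloor\lambda/J\rfloor$ leaves and two connectors, all with $f=1$. Each leaf is joined to the hub with weight $1$. The connector of sign $\sigma$ is joined to the hub and to $(1,\sigma)$, each with weight $\lambda/2$. On the right, add a mirror image with $f=-1$, attached to the nodes $(J,\sigma)$.

Subgraph $s\in\{\pm1\}$ is induced by all nodes except the two connectors of sign $-s$. All weighted degrees in it are at most $\lambda$.

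*Only the parity is visible.* For $\theta\in\{\pm1\}^k$, rename $(t,\sigma)$ as $(t,\sigma\theta_1\cdots\theta_{t-1})$. The rails become two disjoint paths with weights $\lambda/2$. Subgraph $s$ attaches the left side to path $s$ and the right side to path $s\chi$.

Reversing all node signs and $s$ preserves the energy, and hence its unique minimizer. So hubs and leaves have equal copies, and the two connectors on each side have equal values. The copy of $(t,\sigma)$ in subgraph $s$ has the form $y_t+s\sigma z_t$.

Let $c,c'$ be the left and right connector values. Up to a common factor, the terms of the energy that involve $y$ and $z$ are

$$\frac\lambda2(c-y_1-z_1)^2+\frac\lambda2(c'-y_J-\chi z_J)^2+2\sum_t(y_t^2+\bar\gamma z_t^2)+\lambda\sum_{t<J}\big[(y_{t+1}-y_t)^2+(z_{t+1}-z_t)^2\big]. \tag{7}$$

The remaining terms do not involve $\theta$, so the minimizing values depend only on $\chi$. The shared embedding equals $y_t$ at both $(t,+)$ and $(t,-)$, and is therefore unaffected by the renaming. Thus $M_\theta$ depends only on $\chi$.

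*The parity changes a resistance.* Left-right reflection combined with negation gives $y_{J+1-t}=-y_t$ and $z_{J+1-t}=-\chi z_t$. Let $F_\chi=\frac\lambda2(c-y_1-z_1)$ be the flow into the rails. Stationarity of (7) gives

$$z_{t-1}+z_{t+1}=2\cosh(\omega)z_t\quad(1<t<J),\qquad F_\chi=2\bar\gamma z_1+\lambda(z_1-z_2)=\lambda(z_0-z_1),$$

where $z_0$ is defined by extending the recurrence. So $z_t$ is a multiple of $\sinh(\omega(\frac{J+1}2-t))$ when $\chi=1$, and of the corresponding $\cosh$ when $\chi=-1$. The addition formulas yield $z_1=R_\chi F_\chi$, where

$$R_+=\frac{\tanh(x/2)\coth(\omega/2)-1}{2\lambda},\qquad R_-=\frac{\coth(x/2)\coth(\omega/2)-1}{2\lambda}.$$

Using $1/t\le\coth t\le1+1/t$ and $1\le\sinh x\le e^x/2$, we obtain

$$\frac{4Je^{-x}}{\lambda x}\le R_--R_+=\frac{\coth(\omega/2)}{\lambda\sinh x}\le\frac{3J}\lambda. \tag{8}$$

In the same way $y_1=R_yF_\chi$, where $R_y$ is the value of $R_+$ at $\gamma=0$ and the same $J$. Since $\tanh t\le\tanh(Jt)\le J\tanh t$, both $R_y$ and $R_+$ lie in $[0,(J-1)/(2\lambda)]$.

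The left side is a resistor network in which every node has a unit conductance to potential $1$. Hence $y_1+z_1=1-R_0F_\chi$, with $R_0>0$ independent of $\chi$. The series and parallel rules, after dropping the connector's unit conductance, give

$$R_0\le\frac4\lambda+\frac1{1+\nu/2}\le\frac{4+2J}\lambda .$$

Thus $F_\chi=1/(R_0+R_y+R_\chi)$. The denominator is at most $4J/\lambda$ for $\chi=1$, and at most $7J/\lambda$ for $\chi=-1$. By (8),

$$F_+-F_-\ge\frac{\lambda e^{-x}}{7Jx}.$$

*The gap.* Summing the stationarity equations over the $\nu+2$ left nodes of a subgraph gives $\sum_v(1-M_v)=F_\chi$. The right side is symmetric. Each subgraph has $2(\nu+2+J)$ nodes, so Cauchy–Schwarz shows that the two solutions are at distance at least

$$\frac{F_+-F_-}{\nu+2+J}.$$

We have $\lambda\omega^2\ge1$. This is immediate if $\omega\ge1$, and otherwise it follows from $1/\lambda\le\cosh\omega-1\le\omega^2$. Consequently $J\le x^2\lambda/J$ and

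$$\nu+2+J\le\lambda/J+2J\le3x^2\lambda/J .$$

The distance is therefore at least $e^{-x}/(21x^3)$.

Finally, replace $f$ by $(1+f)/4$. The minimizer undergoes the same affine map, so it has entries in $[0,1/2]$ and the distance is divided by four. Being nonnegative, it also minimizes the ReLU energy. ∎

**Proof of Theorem 5.1(b).** Put $\Lambda=\ln(1/\varepsilon)$ and $x_*=(\Lambda-6\ln\Lambda-11)/2$. The claimed bound is $(x_*-1)/(2\omega)-1$. If this is at most $1$, Proposition 3.2 applies.

Otherwise $x_*>1+4\omega$. Take $J=\lfloor x_*/\omega\rfloor\ge4$, so that $1\le x=\omega J\le x_*\le\Lambda/2$. Lemma A.3 gives a gap of at least

$$\frac{e^{-x_*}}{84(\Lambda/2)^3}=\frac{8e^{5.5}}{84}\sqrt\varepsilon>20\sqrt\varepsilon .$$

By Lemma A.2, both exponents are at least $(J-1)/2\ge x_*/(2\omega)-1$. ∎

### A.6 The ReLU Lower Bound

**Lemma A.4.** *For every even $k\ge4$, the ReLU energy has a $k$-gadget with induced subgraphs, weighted degrees equal to $1$, and gap at least $1/(96\bar\gamma^2k^{3/2})$.*

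*Proof. Construction.* Take *gates* $(j,\tau)$ and *inputs* $(i,\sigma,\rho)$, with $i,j\in[k]$ and $\tau,\sigma,\rho\in\{\pm1\}$. Join each gate to each input with weight $(1+\sigma\tau\theta_i)/(2k)$.

For every $s\in\{\pm1\}^k$ with $\prod_is_i=1$, subgraph $s$ is induced by all gates and by the inputs with $\rho=\sigma s_i$. Every weighted degree in it equals $1$, and gates make up half of all copies. The base prediction will be constant on each of three *classes*: gates, inputs with $\rho=1$, and inputs with $\rho=-1$.

*Only the parity is visible.* For $\theta\in\{\pm1\}^k$, rename input $(i,\sigma,\rho)$ as $[i,\sigma\theta_i,\rho]$, and subgraph $s$ as $x=(s_i\theta_i)_i$. Input $[i,\tau,\rho]$ is now joined with weight $1/k$ to exactly the gates of sign $\tau$. It lies in subgraph $x$ when $\rho=\tau x_i$, and $x$ ranges over the sign vectors with product $\chi$.

The renamed instance depends only on $\chi$. It is invariant under permutations of $i$, under permutations of $j$, and, because $k$ is even, under $(\tau,x)\mapsto(-\tau,-x)$. These symmetries act transitively on each class. So its update map $\Phi_\chi$ preserves vectors that are constant on classes, and its fixed point $\mu_\chi$ is such a vector. Renaming preserves classes, hence $M_\theta=\mu_\chi$.

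*Choosing $f$.* By (4), the copies depend on $f$ and $M$ only through $\varphi=f+\gamma M$. We choose $\varphi$ first. Let it be $1$ on inputs with $\rho=1$, $0$ on the other inputs, and $-1/(2(\bar\gamma+1))$ on gates.

Write $S=\sum_ix_i$. In subgraph $x$, the minimizer gives each gate of sign $\tau$ the value

$$g=\frac{(\tau S)_+}{2k\bar\gamma(\bar\gamma+2)},$$

and each adjacent input $v$ the value $(\varphi_v+g)/(\bar\gamma+1)$. To check this, note that the gradient of (4) vanishes at the inputs. At a gate it equals $(-\tau S)_+/(2k(\bar\gamma+1))$, which is nonnegative and vanishes whenever $g>0$.

Let $\mu$ be the node-wise mean of these values over the subgraphs with $\prod_ix_i=1$. It is constant on classes and has entries in $[0,1/\bar\gamma]$. Set $f=\varphi-\gamma\mu$. Then $|f|\le2$ and $\Phi_+(\mu)=\mu$, so $\mu_+=\mu$.

*The gap.* Let $x$ be uniform on $\{\pm1\}^k$. At each gate, $\Phi_+(\mu_+)-\Phi_-(\mu_+)$ equals

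$$2\,\mathbb E\Big[g\prod_ix_i\Big]=\frac{\mathbb E\big[|S|\prod_ix_i\big]}{2k\bar\gamma(\bar\gamma+2)} .$$

Put $S'=x_3+\dots+x_k$, an even integer. Averaging $x_1x_2|S|$ over $x_1,x_2$ gives

$$\tfrac14\big(|S'+2|+|S'-2|-2|S'|\big)=\mathbf 1\{S'=0\}.$$

The product $x_3\cdots x_k$ is constant on this event. Therefore

$$\Big|\mathbb E\Big[|S|\prod_ix_i\Big]\Big|=\Pr[S'=0]\ge\frac1{\sqrt{2k}} .$$

Gates have total mass $1/2$, and $\bar\gamma+2\le3\bar\gamma$. Hence

$$\frac1{12\bar\gamma^2k^{3/2}}\le\|\mu_+-\Phi_-(\mu_+)\|\le\|\mu_+-\mu_-\|+\|\Phi_-(\mu_-)-\Phi_-(\mu_+)\|\le2\|\mu_+-\mu_-\| .$$

Finally, divide $f$ by four. By positive homogeneity this divides $\mu_\pm$ by four, and Lemma A.1 puts their entries in $[0,1/2]$. ∎

**Proof of Theorem 5.2(c).** Let $k_*=(\bar\gamma^4\varepsilon)^{-1/3}/155$. The claimed bound is $k_*/2-1$, which follows from Proposition 3.2 if $k_*<4$.

Otherwise let $k$ be the largest even integer not exceeding $k_*$. Since $155^{3/2}>96\cdot20$, the gadget of Lemma A.4 has gap at least $20\sqrt\varepsilon$. Lemma A.2 gives $a_{\rm relu}\ge k/2\ge k_*/2-1$. ∎

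## B Limitations

The lower bounds are conditional on Conjecture 2.1 and are worst case over graphs and subgraph families. Their constants are not optimized, so they become informative only at very small $\varepsilon$. They do not say that weak coupling fails on any particular dataset, and we report no experiments.

The upper bounds assume scalar embeddings, affine parameter dependence, and random labels whose means follow the model. We predict with the shared embedding directly, whereas the MuseGNN implementation uses fixed edges, multilayer input and output networks, and a readout from subgraph copies. Algorithm 1 is polynomial for fixed $\lambda,\gamma,\varepsilon$, but its constants and its degree can be large.

For the ReLU energy, the exact power of $1/\varepsilon$ in the label exponent remains open.
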